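# Set-valued Ky Fan minimax inequality for finite systems and the optimal number of points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ set-valued inequalities on a nonempty compact convex subset $X$ of a Hausdorff topological vector space, each under the continuity and concavity assumptions of one of the four Ky Fan type theorems of Kuwano, Tanaka and Yamada (2010). Suppose that at least $q\ge1$ of them hold at each point $(x,x)$. We prove that there is a set $S\subset X$ of at most $\binom{d+q-1}{q-1}$ points, where $d=\min\{\dim X,\,m-q+1\}$, such that for every $y\in X$ at least $q$ of the inequalities each hold somewhere on $S\times\{y\}$. The case $m=q=1$ contains the four theorems. The bound is optimal as a function of $\dim X$ and $q$, and also as a function of $m$ and $q$. In dimension $1\le n<\infty$ we also prove a weighted version with relative loss $\varepsilon$ and $O_n(\varepsilon^{-n})$ points, where the exponent is optimal.

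*Mathematics Subject Classification.* 49J53, 54C60, 52A35, 55M20.

*Key words and phrases.* Ky Fan minimax inequality, set-valued map, set-relation, system of inequalities, finite-valued map.

## 1. Introduction

Let $X$ be compact and convex, and let $f(x,y)$ be lower semicontinuous in $x$ and quasi concave in $y$. The minimax inequality of Fan [9], in the form due to Takahashi [21], says that if $f\le0$ on the diagonal, then $f(\bar x,\cdot)\le0$ for some $\bar x$. In [12], Georgiev and Tanaka carry this statement over to set-valued maps. In [16, Theorems 4.3–4.6], Kuwano, Tanaka and Yamada obtain four set-valued versions from scalarizing functions built on the set-relations of [15]. Saito and Tanaka [20] apply the same method to a theorem of Ricceri. In other directions, László and Viorel [17] impose the hypotheses only on suitable dense sets, and Castellani, Giuli and Pappalardo [4] allow moving constraints.

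Here we treat $m$ such inequalities together. We assume that at least $q$ of them hold at each $(x,x)$, and which ones hold may depend on $x$. For $q=1$, this is the diagonal hypothesis of the weak vector Ky Fan inequality. The closest earlier result for $q>1$ known to us is due to Greenberg [13]. In our language, he treats $q=m$ and $\dim X=n$, and shows that a single point retains the fraction $1/(n+1)$ of the inequalities against every $y$, and in general no more. The same fraction appears in a fixed point lemma of Karasev [14, Lemma 13]. For voters with transitive rankings, the idea of replacing one point by a small set is studied by Elkind, Lang and Saffidine [8] and by Charikar et al. [5].

We determine how many points are needed to retain all $q$ inequalities. Applying Fan's theorem to every subsystem of size $m-q+1$ gives $\binom m{q-1}$ points. We prove that, when $\dim X=n<\infty$,
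$$\binom{n+q-1}{q-1}$$
points suffice however large $m$ is, and that this number is best possible for all $n,q\ge1$. The four kinds of inequality in [16] may be mixed freely in the system. If the inequalities carry weights and a relative loss $\varepsilon$ is accepted, then $O_n(\varepsilon^{-n})$ points suffice, independently of both $m$ and $q$, and this order is sharp. For $X$ of arbitrary dimension, we obtain a bound independent of $m$ for a single cone-concave map into a finite dimensional space.

The main proof selects all the points simultaneously, through a coincidence theorem for maps whose values have at most $k$ elements. This theorem rests on a cup-length argument of Lusternik–Schnirelmann type, applied to a simplicial resolution as in [22]. To bound $k$, we adapt the set-pair argument of Alon and Kalai [1]; Clarkson [6] has a related count of local minima. The weighted result uses the sampling technique of Clarkson and Shor [7] and the sampling lemma of Gärtner and Welzl [11].

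Section 2 collects definitions and quoted results. Section 3 studies families of convex sets and finite-valued maps. Section 4 contains the scalar and set-valued inequalities and the examples showing optimality.

## 2. Mathematical preliminaries

From now on, $X$ is a nonempty compact convex subset of a real Hausdorff topological vector space, and $\dim X$ is the dimension of its affine hull. When $\dim X=n<\infty$, we regard $X$ as a subset of $\mathbb R^n$ with the Euclidean norm. We write $[m]:=\{1,\dots,m\}$, and $\operatorname{co}$ denotes the convex hull. Given weights $w_1,\dots,w_m>0$, we put $w(I):=\sum_{i\in I}w_i$ for $I\subset[m]$.

Let $Y$ be a real topological vector space. By an *ordering cone* we mean a closed convex cone $C\ne Y$ with $\operatorname{int}C\neq\emptyset$. We need two of the six set-relations.

**Definition 2.1** ([15])**.** For nonempty $A,B\subset Y$, the relation $A\le_C^{(3)}B$ means $B\subset A+C$, and $A\le_C^{(5)}B$ means $A\subset B-C$.

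**Definition 2.2** (see [16])**.** Let $j\in\{3,5\}$. A map $G:X\to2^Y\setminus\{\emptyset\}$ is *type $(j)$ naturally quasi $C$-concave* if, for all $y,z\in X$ and $\lambda\in(0,1)$, some $\mu\in[0,1]$ satisfies
$$\mu G(y)+(1-\mu)G(z)\le_C^{(j)}G(\lambda y+(1-\lambda)z).$$
It is *type $(j)$ properly quasi $C$-concave* if one can always take $\mu\in\{0,1\}$, and *type $(j)$ $C$-concave* if one can always take $\mu=\lambda$.

**Definition 2.3** ([18])**.** The map $G$ is *$C$-lower continuous* if, whenever $G(x)$ meets an open set $V$, the set $G(x')$ meets $V+C$ for all $x'$ near $x$. It is *$C$-upper continuous* if, whenever $G(x)$ lies in an open set $V$, we have $G(x')\subset V+C$ for all $x'$ near $x$.

**Definition 2.4.** Let $C$ be an ordering cone and $F:X\times X\to2^Y\setminus\{\emptyset\}$. An inequality in the table below is *admissible* if $F$ has the two properties in its row for all $x,y\in X$.

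| Kind | Inequality at $(x,y)$ | $F(\cdot,y)$ | $F(x,\cdot)$ |
|---|---|---|---|
| (a) | $F(x,y)\subset-C$ | $C$-lower continuous | type (5) properly quasi $C$-concave |
| (b) | $F(x,y)\cap(-C)\ne\emptyset$ | $C$-upper continuous | type (3) properly quasi $C$-concave |
| (c) | $F(x,y)\cap\operatorname{int}C=\emptyset$ | $C$-lower continuous | type (5) naturally quasi $C$-concave |
| (d) | $F(x,y)\not\subset\operatorname{int}C$ | $C$-upper continuous | type (3) naturally quasi $C$-concave |

The rows correspond to Theorems 4.3–4.6 of [16], in this order.

We shall use the skew form of Bollobás' theorem on set-pairs.

**Theorem 2.5** ([10])**.** *Let $A_1,\dots,A_r$ be sets with at most $a$ elements and $B_1,\dots,B_r$ sets with at most $b$ elements. If $A_t\cap B_t=\emptyset$ for all $t$ and $A_s\cap B_t\ne\emptyset$ for all $s<t$, then $r\le\binom{a+b}a$.*

Finally, $H^*$ and $H_c^*$ denote Čech cohomology and its compactly supported version, both with rational coefficients. We use the following standard facts for metrizable spaces (see [3]).

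- **(H1)** A continuous surjection of compact spaces with acyclic fibers induces an isomorphism on $H^*$ (the Vietoris–Begle theorem).
- **(H2)** If $W$ is compact and $W'\subset W$ is closed, then $H_c^*(W\setminus W')\to H^*(W)\to H^*(W')$ is an exact sequence of $H^*(W)$-modules.
- **(H3)** If a finite group acts freely on a locally compact space $\tilde O$ with quotient $O$, then $H_c^*(O)\to H_c^*(\tilde O)$ is injective.

## 3. Families of convex sets and finite-valued maps

In this section, $\dim X=n$ with $1\le n<\infty$. For compact convex sets $K_1,\dots,K_m\subset X$ and $R\subset[m]$, put $K_R:=X\cap\bigcap_{i\in R}K_i$. If $K_R\ne\emptyset$, let $z(R)$ be its lexicographically least point. We start with a known fact.

**Proposition 3.1** (cf. [19, Section 8.1])**.** *If $K_R\neq\emptyset$, then there is $B\subset R$ with $|B|\le n$ such that $z(R')=z(R)$ whenever $B\subset R'\subset R$.*

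*Proof.* The set $M$ of points of $X$ lexicographically smaller than $z(R)$ is convex and misses $K_R$. By Helly's theorem, some at most $n+1$ of the sets $M$ and $K_i$ $(i\in R)$ have empty intersection. The set $M$ is among them, because the others contain $z(R)$. Let $B$ consist of the indices of the others. Then $z(B)=z(R)$, and the claim follows from $K_R\subset K_{R'}\subset K_B$. □

We call such a set $B$ a *basis* of $R$.

**Proposition 3.2.** *Let $\psi_1,\dots,\psi_m:X\to\mathbb R$ be continuous and strictly convex, and let $q\in[m]$. Then the function*
$$\psi(y):=\min_{|I|=m-q+1}\ \max_{i\in I}\psi_i(y)$$
*has at most $\binom{n+q-1}{q-1}$ global minimizers on $X$.*

*Proof.* Put $\tau:=\min_X\psi$ and $K_i:=\{y\in X\mid\psi_i(y)\le\tau\}$. Let $z_1,\dots,z_r$ be distinct minimizers in increasing lexicographic order, and put $A_t:=\{i\mid z_t\notin K_i\}$. Then $|A_t|\le q-1$.

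If $K_{[m]\setminus A_t}$ contained a point $z\ne z_t$, strict convexity would give $\psi_i((z+z_t)/2)<\tau$ for all $i\notin A_t$. This would imply $\psi((z+z_t)/2)<\tau$, which is impossible. Hence $K_{[m]\setminus A_t}=\{z_t\}$.

Let $B_t$ be a basis of $[m]\setminus A_t$. Then $|B_t|\le n$, $A_t\cap B_t=\emptyset$ and $z(B_t)=z_t$. For $s<t$, the last equality gives $z_s\notin K_{B_t}$, that is, $A_s\cap B_t\ne\emptyset$. Now Theorem 2.5 applies. □

Next, we turn to maps whose values are finite sets of bounded size.

**Proposition 3.3.** *Let $T$ be a compact metric space and $\Gamma\subset T\times X$ a closed set whose fibers $\Gamma_t:=\{y\mid(t,y)\in\Gamma\}$ satisfy $1\le|\Gamma_t|\le k$. If $u_1,\dots,u_k\in H^*(T)$ pull back to zero on $\Gamma$, then their cup product $u_1\cdots u_k$ is zero.*

*Proof.* Give the probability measures on $X$ the weak topology. For $1\le j\le k$, let $W_j$ be the space of pairs $(t,\mu)$ such that $\mu$ is a probability measure supported on at most $j$ points of $\Gamma_t$. Put $W_0:=\emptyset$. The space $W_j$ is the image of the compact space
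$$\tilde W_j:=\Big\{(t,y_1,\dots,y_j,\lambda)\ \Big|\ t\in T,\ y_l\in\Gamma_t,\ \lambda_l\ge0,\ \sum_{l=1}^j\lambda_l=1\Big\}$$
under the continuous map that forms $(t,\sum_l\lambda_l\delta_{y_l})$. Thus $W_j$ is compact and metrizable. The fibers of $W_k\to T$ are nonempty simplices. By (H1), it suffices to prove that $u_1\cdots u_k$ pulls back to zero on $W_k$.

Put $O_j:=W_j\setminus W_{j-1}$. Its preimage $\tilde O_j\subset\tilde W_j$ consists of the tuples with distinct $y_l$ and positive $\lambda_l$. The symmetric group on $j$ letters acts freely on $\tilde O_j$, and the orbits are the fibers of $\tilde O_j\to O_j$. This map is closed, being the restriction of a map of compact spaces to a full preimage. Hence $O_j$ is the quotient of $\tilde O_j$ by the action.

The projection $\tilde O_j\to T$ factors through $\Gamma$ by way of $(t,y_1)$, so $u_j$ pulls back to zero on $\tilde O_j$. By (H3), multiplication by $u_j$ therefore annihilates $H_c^*(O_j)$.

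We now show by induction that $u_1\cdots u_j$ vanishes on $W_j$. For $j=0$ this holds because $W_0$ is empty. If $u_1\cdots u_{j-1}$ vanishes on $W_{j-1}$, then by (H2) its pull-back to $W_j$ comes from $H_c^*(O_j)$. Multiplying by $u_j$ gives zero, as required. □

**Proposition 3.4.** *Let $Z:X^k\to2^X$ have closed graph, and assume that $1\le|Z(s)|\le k$ for all $s\in X^k$. Then there exist $s=(x_1,\dots,x_k)\in X^k$ and $\alpha\in[k]$ such that $x_\alpha\in Z(s)$.*

*Proof.* Since $X$ is homeomorphic to the closed unit ball of $\mathbb R^n$, we may assume that it is this ball. Let $\rho:\mathbb S^n\to X$ be the projection of the unit sphere of $\mathbb R^{n+1}$ onto the first $n$ coordinates, and let $\sigma(y):=(y,\sqrt{1-\|y\|^2})$. Put $T:=(\mathbb S^n)^k$ and
$$\Gamma:=\{(t,y)\in T\times X\mid y\in Z(\rho(t_1),\dots,\rho(t_k))\}.$$
Let $u_\alpha\in H^n(T)$ be the pull-back of a generator of $H^n(\mathbb S^n)$ under the $\alpha$-th projection. By the Künneth formula, $u_1\cdots u_k\ne0$.

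Suppose that the conclusion fails. Then $\rho(t_\alpha)\ne y$, and hence $t_\alpha\ne\sigma(y)$, for all $(t,y)\in\Gamma$ and all $\alpha$. So the vector $(1-\lambda)t_\alpha-\lambda\sigma(y)$ is nonzero for $\lambda\in[0,1]$. Normalizing it gives a homotopy from $(t,y)\mapsto t_\alpha$ to $(t,y)\mapsto-\sigma(y)$, as maps $\Gamma\to\mathbb S^n$. The second map factors through the contractible space $X$. Thus every $u_\alpha$ vanishes on $\Gamma$, contrary to Proposition 3.3. □

The last proposition of this section is needed only for the weighted theorem.

**Proposition 3.5.** *Let $K_1,\dots,K_m\subset X$ be convex sets with positive weights $w_i$, and put $A(y):=\{i\mid y\notin K_i\}$. Assume that $w(A(y))\ge a$ for all $y\in X$. Let $0<\gamma\le q$, and let $\mathcal A$ be a family of sets of the form $A(y)$, each of weight at most $q$. Then there is $\mathcal A_0\subset\mathcal A$ such that:*

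1. *$|\mathcal A_0|\le2e\,(2nq/\gamma)^n$;*
2. *for each $A\in\mathcal A$, some $A_0\in\mathcal A_0$ satisfies $w(A\cap A_0)>a-2\gamma$.*

*Proof.* For each $A\in\mathcal A$ choose $y_A$ with $A(y_A)=A$, and replace $K_i$ by its subset $\operatorname{co}\{y_A\mid i\notin A\}$. This leaves each $A(y_A)$ unchanged and can only enlarge the other sets $A(y)$. Thus we may assume that the $K_i$ are compact.

Let $R$ be a random subset of $[m]$ containing each $i$ independently with probability $1-e^{-w_i/q}$. For $A\in\mathcal A$, let $E_A$ be the event that
$$R\cap A=\emptyset\quad\text{and}\quad w\big(A(z(R))\setminus A\big)<\gamma.$$
The first condition gives $y_A\in K_R$, so that $z(R)$ is defined. Put $p:=2n/\gamma$. We claim that
$$\Pr(E_A)\ge\frac1{2e}\,(pq)^{-n}.\tag{3.1}$$

We have $\Pr(R\cap A=\emptyset)=e^{-w(A)/q}\ge1/e$. Conditioned on this event, $R$ can be generated in two stages. First choose $R'\subset I:=[m]\setminus A$, including each $i$ independently with probability $1-e^{-pw_i}$. Then retain each $i\in R'$ independently with probability
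$$\frac{1-e^{-w_i/q}}{1-e^{-pw_i}}\in\Big[\frac1{pq},1\Big].$$
These bounds hold because $pq>1$ and $t\mapsto1-e^{-tw_i}$ is increasing, concave and zero at $0$.

For $i\in I$, let $r_i$ be the probability that $z(R'\setminus\{i\})\notin K_i$. This event is independent of whether $i\in R'$. If it occurs and $i\in R'$, then $i$ lies in every basis of $R'$. Hence
$$\sum_{i\in I}(1-e^{-pw_i})r_i\le n.$$
On the other hand, $z(R')\notin K_i$ exactly when the same event occurs and $i\notin R'$. Using $te^{-t}\le1-e^{-t}$, we obtain
$$\mathbb E\,w\big(A(z(R'))\setminus A\big)=\sum_{i\in I}w_ie^{-pw_i}r_i\le\frac np=\frac\gamma2.$$
By Markov's inequality, this weight is less than $\gamma$ with probability at least $1/2$. Given $R'$, a fixed basis of $R'$ is retained with probability at least $(pq)^{-n}$, and in that case $z(R)=z(R')$. This proves (3.1).

Let $\mathcal A_0$ be a maximal subfamily of $\mathcal A$ whose events are pairwise disjoint. Statement (1) follows from (3.1). For any $A\in\mathcal A$, maximality gives $A_0\in\mathcal A_0$ and an outcome $R\in E_A\cap E_{A_0}$. With $z:=z(R)$, we get
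$$w(A\cap A_0)\ge w(A(z))-w(A(z)\setminus A)-w(A(z)\setminus A_0)>a-2\gamma.\qquad\square$$

## 4. Set-valued Ky Fan minimax inequality for systems

The dimension of $X$ is again arbitrary unless stated otherwise. Our starting point is the classical inequality.

**Theorem 4.1** ([9, 21])**.** *Let $f:X\times X\to\mathbb R$ be lower semicontinuous in the first variable and quasi concave in the second, with $f(x,x)\le0$ for all $x\in X$. Then some $\bar x\in X$ satisfies $f(\bar x,y)\le0$ for all $y\in X$.*

For functions $f_1,\dots,f_m:X\times X\to\mathbb R$ and $S\subset X$, we write
$$D(x,y):=\{i\in[m]\mid f_i(x,y)\le0\},\qquad D(S,y):=\bigcup_{x\in S}D(x,y).$$

**Theorem 4.2.** *Let $q\in[m]$ and $d:=\min\{\dim X,\,m-q+1\}$. Assume that:*

1. *$f_i(\cdot,y)$ is lower semicontinuous for all $i\in[m]$ and $y\in X$;*
2. *$f_i(x,\cdot)$ is quasi concave for all $i\in[m]$ and $x\in X$;*
3. *$|D(x,x)|\ge q$ for all $x\in X$.*

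*Then there is $S\subset X$ with $|S|\le\binom{d+q-1}{q-1}$ such that $|D(S,y)|\ge q$ for all $y\in X$.*

*Proof.* First let $d=m-q+1$. For each $I\subset[m]$ with $|I|=m-q+1$, the function $\min_{i\in I}f_i$ satisfies the hypotheses of Theorem 4.1, which yields a point $x_I$. Let $S$ consist of these at most $\binom m{q-1}$ points. Then $D(S,y)$ meets every such $I$, and so it has at least $q$ elements.

Now let $d=\dim X=n<\infty$. The case $n=0$ is trivial, so assume $n\ge1$ and put $k:=\binom{n+q-1}{q-1}$. For $s=(x_1,\dots,x_k)\in X^k$, define the convex sets
$$K_i(s):=\{y\in X\mid f_i(x_\alpha,y)>0\text{ for all }\alpha\in[k]\}.$$

Suppose that the conclusion fails. Then for every $s$, some point of $X$ lies in $m-q+1$ of the sets $K_i(s)$. By (1), the same point and the same indices work on a closed neighborhood of $s$. By compactness, we find nonempty closed sets $V_1,\dots,V_l$ covering $X^k$, points $y_j\in X$, and sets $I_j\subset[m]$ of size $m-q+1$ such that
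$$y_j\in K_i(s)\quad\text{whenever } s\in V_j\text{ and } i\in I_j.\tag{4.1}$$

Let $\Lambda_i$ be the set of probability vectors $\lambda\in\mathbb R^l$ with $\lambda_j=0$ whenever $i\notin I_j$. Put $g_i:=1$ if $\Lambda_i=\emptyset$, and otherwise
$$g_i(s,y):=\min_{\lambda\in\Lambda_i}\Big(\Big\|y-\sum_j\lambda_jy_j\Big\|+\sum_j\lambda_j\operatorname{dist}(s,V_j)\Big).$$
The expression being minimized is continuous, and it is jointly convex in $(y,\lambda)$. Hence $g_i$ is nonnegative, continuous on $X^k\times X$, and convex in $y$. If $g_i(s,y)=0$, then $y$ is a convex combination of points $y_j$ with $s\in V_j$ and $i\in I_j$. So (4.1) gives
$$g_i(s,y)=0\quad\Longrightarrow\quad y\in K_i(s).\tag{4.2}$$

Consider the continuous function
$$g(s,y):=\min_{|I|=m-q+1}\ \max_{i\in I}g_i(s,y).$$
If $s\in V_j$, then $g(s,y_j)=0$. On the other hand, $g(s,x_\alpha)>0$ for every $s=(x_1,\dots,x_k)$ and every $\alpha$. Indeed, otherwise (4.2) would give $f_i(x_\alpha,x_\alpha)>0$ for $m-q+1$ indices, contrary to (3). By compactness, there is $c>0$ with $g(s,x_\alpha)\ge c$ for all $s$ and $\alpha$.

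Choose $\delta>0$ such that $\delta\|y\|^2<c$ on $X$, and let $Z(s)$ be the set of minimizers of $g(s,y)+\delta\|y\|^2$ over $y\in X$. The minimum is less than $c$, so $x_\alpha\notin Z(s)$ for all $s$ and $\alpha$. By continuity and compactness, $Z$ has nonempty values and closed graph. Proposition 3.2, applied to $\psi_i(y):=g_i(s,y)+\delta\|y\|^2$, shows that $|Z(s)|\le k$. This contradicts Proposition 3.4. □

For the weighted theorem we need a one-point estimate. It is a weighted form of Greenberg's theorem [13], obtained by the usual Carathéodory argument.

**Lemma 4.3.** *Let $\dim X=n<\infty$, and assume (1) and (2) of Theorem 4.2. Let positive weights $w_i$, a set $I\subset[m]$ and a number $b>0$ satisfy $w(I\cap D(x,x))\ge b$ for all $x\in X$. Then there is $\bar x\in X$ with $w(I\cap D(\bar x,y))\ge b/(n+1)$ for all $y\in X$.*

*Proof.* Put $Q(x):=\{y\in X\mid w(I\cap D(x,y))<b/(n+1)\}$. For fixed $x$ and $y$, we have $D(x',y)\subset D(x,y)$ for all $x'$ near $x$. Hence the sets $\{x\mid y\in Q(x)\}$ are open, and so are the sets $\{x\mid y\in\operatorname{co}Q(x)\}$.

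Suppose that $x\in\operatorname{co}Q(x)$. Then $x$ is a convex combination of points $y_0,\dots,y_n\in Q(x)$. Quasi concavity gives $D(x,x)\subset\bigcup_jD(x,y_j)$, and so $w(I\cap D(x,x))<b$, a contradiction.

Thus Theorem 4.1 applies to the indicator function of $\{(x,y)\mid y\in\operatorname{co}Q(x)\}$. It yields $\bar x$ with $Q(\bar x)=\emptyset$. □

**Theorem 4.4.** *Let $\dim X=n$ with $1\le n<\infty$, and assume (1) and (2) of Theorem 4.2. Let positive weights $w_i$ and a real number $q>0$ satisfy $w(D(x,x))\ge q$ for all $x\in X$. Then for each $\varepsilon\in(0,1]$ there is $S\subset X$ such that*
$$|S|\le40\Big(\frac{14n^2}\varepsilon\Big)^n\quad\text{and}\quad w(D(S,y))>(1-\varepsilon)q\quad\text{for all }y\in X.$$

*Proof.* Put $\theta:=(3n+3)/(3n+4)$. Starting from $S_0:=\emptyset$, we construct finite sets $S_j$ such that
$$w(D(S_j,y))\ge(1-\theta^j)q\quad\text{for all }y\in X.\tag{4.3}$$

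Given $S_j$, put $a:=(1-\theta^j)q$ and $\gamma:=\theta^jq/(3n+4)$. Then
$$a+\gamma=(1-\theta^{j+1})q,\qquad q-a-\gamma=3(n+1)\gamma.$$
Let $K_i:=\{y\in X\mid f_i(x,y)>0\text{ for all }x\in S_j\}$. In the notation of Proposition 3.5, we have $A(y)=D(S_j,y)$. Let $\mathcal A$ consist of those sets $A(y)$ whose weight is less than $a+\gamma$, and let $\mathcal A_0$ be given by that proposition.

For $A_0\in\mathcal A_0$, we have $w(D(x,x)\setminus A_0)\ge3(n+1)\gamma$ for all $x$. By Lemma 4.3, there is a point $x_{A_0}$ with $w(D(x_{A_0},y)\setminus A_0)\ge3\gamma$ for all $y$. We obtain $S_{j+1}$ by adding these points to $S_j$.

If $A(y)\notin\mathcal A$, then $w(D(S_j,y))\ge a+\gamma$ already. Otherwise choose $A_0\in\mathcal A_0$ with $w(A(y)\cap A_0)>a-2\gamma$. Then
$$w(D(S_{j+1},y))\ge w(A(y)\cap A_0)+w(D(x_{A_0},y)\setminus A_0)>a+\gamma.$$
So (4.3) holds for $j+1$. Since $2n(3n+4)\le14n^2$, this step adds at most $2e(14n^2\theta^{-j})^n$ points.

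Let $J\ge1$ be the least integer with $\theta^J<\varepsilon$, and put $S:=S_J$. The weight estimate follows from (4.3). Moreover, $\theta^{J-1}\ge\varepsilon$ and $\theta^{-n}\ge1+n/(3n+3)\ge7/6$. Therefore
$$|S|\le\frac{2e}{1-\theta^n}\Big(\frac{14n^2}\varepsilon\Big)^n\le14e\Big(\frac{14n^2}\varepsilon\Big)^n\le40\Big(\frac{14n^2}\varepsilon\Big)^n.\qquad\square$$

We pass to set-valued maps through a two-valued scalarization. Direct arguments of this sort are customary for set-valued equilibrium problems (see, for instance, [2]).

**Lemma 4.5.** *For an admissible inequality, put $f(x,y):=0$ if it holds at $(x,y)$ and $f(x,y):=1$ otherwise. Then $f$ is lower semicontinuous in $x$ and quasi concave in $y$.*

*Proof.* Let $U:=Y\setminus(-C)$ for kinds (a) and (b), and $U:=\operatorname{int}C$ for kinds (c) and (d). Then $U$ is open and $U+C=U$. The equality $f(x,y)=1$ means $F(x,y)\cap U\ne\emptyset$ for (a) and (c), and $F(x,y)\subset U$ for (b) and (d). Definition 2.3 with $V=U$ shows that $\{x\mid f(x,y)=1\}$ is open.

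Let $f(x,y)=f(x,z)=1$, and let $v=\lambda y+(1-\lambda)z$ with $\lambda\in(0,1)$. Take $\mu$ as in Definition 2.2 and put $M:=\mu F(x,y)+(1-\mu)F(x,z)$. In every case, either $\mu\in\{0,1\}$ or $U$ is convex.

For (a) and (c), it follows that $M$ meets $U$. Since $M\subset F(x,v)-C$, the set $F(x,v)$ meets $U+C=U$. For (b) and (d), it follows that $M\subset U$, and so $F(x,v)\subset M+C\subset U$. Hence $f(x,v)=1$. □

We can now state the main result.

**Theorem 4.6.** *For each $i\in[m]$, let $Y_i$ be a real topological vector space with an ordering cone $C_i$, and let an admissible inequality of any of the kinds (a)–(d) be given for a map $F_i:X\times X\to2^{Y_i}\setminus\{\emptyset\}$. Let $D(S,y)$ be the set of all $i$ such that the $i$-th inequality holds at $(x,y)$ for some $x\in S$.*

1. *Let $q\in[m]$, and suppose that at least $q$ of the inequalities hold at each $(x,x)$. Then there is $S\subset X$ with*
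$$|S|\le\binom{d+q-1}{q-1},\qquad d:=\min\{\dim X,\,m-q+1\},$$
*such that $|D(S,y)|\ge q$ for all $y\in X$.*
2. *Let $\dim X=n$ with $1\le n<\infty$. Give the inequalities positive weights, and suppose that those holding at each $(x,x)$ have total weight at least $q>0$. Then for each $\varepsilon\in(0,1]$ there is $S\subset X$ with $|S|\le40(14n^2/\varepsilon)^n$ such that $w(D(S,y))>(1-\varepsilon)q$ for all $y\in X$.*

*Proof.* Let $f_i$ be the function that Lemma 4.5 associates with the $i$-th inequality. The two meanings of $D(S,y)$ then agree, and the statements follow from Theorems 4.2 and 4.4. □

When one concave map is tested against several cones, the dimension of its range space can take the place of $\dim X$.

**Theorem 4.7.** *Let $\dim Y=h<\infty$, let $C,C_1,\dots,C_m$ be ordering cones in the Euclidean space $Y$ with $C\subset C_i$, and let $q\in[m]$. Assume that $F:X\times X\to2^Y\setminus\{\emptyset\}$ satisfies:*

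1. *$F(\cdot,y)$ is $C$-lower continuous for all $y\in X$;*
2. *$F(x,\cdot)$ is type (5) $C$-concave for all $x\in X$;*
3. *for all $x\in X$ and $v\in F(x,x)$, at least $q$ indices $i$ satisfy $v\notin\operatorname{int}C_i$.*

*Then there are $x_1,\dots,x_r\in X$ with $r\le\binom{h+q-1}{q-1}$ and the following property. For every $y\in X$ and every choice of $v_t\in F(x_t,y)$, at least $q$ indices $i$ satisfy $v_t\notin\operatorname{int}C_i$ for some $t\in[r]$.*

*Proof.* Let $A\subset[m]$ have $q-1$ elements, and put $C_A:=\bigcap_{i\notin A}C_i$. The inequality $F(x,y)\cap\operatorname{int}C_A=\emptyset$ is admissible of kind (c) for $C_A$, and it holds on the diagonal. By Theorem 4.6 for a single inequality, it holds at $(x_A,y)$ for some $x_A$ and all $y$.

The set $M_A:=\bigcup_{y\in X}F(x_A,y)-C$ is convex by (2), and it misses $\operatorname{int}C_A=\bigcap_{i\notin A}\operatorname{int}C_i$. All the sets $\operatorname{int}C_i$ contain $\operatorname{int}C$. Hence Helly's theorem gives $B_A\subset[m]\setminus A$ with $|B_A|\le h$ and
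$$M_A\cap\bigcap_{i\in B_A}\operatorname{int}C_i=\emptyset.\tag{4.4}$$

Choose sets $A_1,A_2,\dots\subset[m]$ of size $q-1$, for as long as possible, so that $A_t$ meets $B_{A_s}$ for all $s<t$. By Theorem 2.5, applied in reverse order, the process stops after $r\le\binom{h+q-1}{q-1}$ steps. Put $x_t:=x_{A_t}$.

Given $v_t\in F(x_t,y)$, let $D$ be the set of all $i$ with $v_t\notin\operatorname{int}C_i$ for some $t$. By (4.4), $D$ meets every $B_{A_t}$. If $|D|\le q-1$, a superset of $D$ of size $q-1$ would prolong the sequence. So $|D|\ge q$. □

Finally, we show that the bounds of Theorem 4.6 are optimal. It is enough to use real functions satisfying (1) and (2) of Theorem 4.2. Indeed, for $Y_i=\mathbb R$, $C_i=[0,\infty)$ and $F_i=\{f_i\}$, all four inequalities are then admissible, and each of them reads $f_i(x,y)\le0$.

**Theorem 4.8.**

1. *For all integers $n,q\ge1$, there is a system as in Theorem 4.2 with $\dim X=n$ that requires $\binom{n+q-1}{q-1}$ points.*
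2. *For all integers $m\ge q\ge1$, there is a system of $m$ functions as in Theorem 4.2 that requires $\binom m{q-1}$ points.*
3. *For all integers $n\ge1$ and all $\varepsilon\in(0,1]$, there is a system as in Theorem 4.4 that requires at least $(2\varepsilon)^{-n}/n!$ points.*

*Proof.* Suppose that convex sets $K_1,\dots,K_m\subset X$ and a finite set $E\subset X$ have the following properties:

- each point of $X\setminus E$ lies outside at least $q$ of the $K_i$;
- each point of $E$ lies outside exactly $q-1$ of the $K_i$, and it is an extreme point of one of the others.

Put $f_i(x,y):=0$ if $y\notin K_i$, or if $x=y$ and $y$ is an extreme point of $K_i$. Put $f_i(x,y):=1$ otherwise.

The set $\{x\mid f_i(x,y)=1\}$ is $\emptyset$, $X$ or $X\setminus\{y\}$, so it is open. The set $\{y\mid f_i(x,y)=1\}$ is $K_i$ with at most one extreme point removed, so it is convex. Also $|D(x,x)|\ge q$ for every $x$. Thus the hypotheses of Theorem 4.2 hold. If $y\in E\setminus S$, then $|D(S,y)|\le q-1$. Therefore every $S$ with $|D(S,y)|\ge q$ for all $y$ contains $E$.

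For (1), let $X:=[1,2^q]^n$ and write $u_a:=\log_2y_a$ for $a\in[n]$. Take the convex sets
$$\{y\in X\mid u_a\le j\}\quad(a\in[n]),\qquad\Big\{y\in X\ \Big|\ \sum_au_a\ge j\Big\},$$
where $j=0,\dots,q-1$. The number of these sets that do not contain $y$ is
$$\sum_a\lceil u_a\rceil+\max\Big\{q-1-\Big\lfloor\sum_au_a\Big\rfloor,\ 0\Big\}.$$
This is at least $q-1$, with equality exactly when all the $u_a$ are integers and $\sum_au_a\le q-1$. Let $E$ be the set of these points, so that $|E|=\binom{n+q-1}{q-1}$. The function $\sum_a\log_2y_a$ is strictly concave. Hence a point of $E$ with $\sum_au_a=j$ is an extreme point of $\{y\in X\mid\sum_au_a\ge j\}$, as required.

For (2), let $X$ be a simplex whose vertices $e_A$ are indexed by the subsets $A\subset[m]$ of size $q-1$. Let $E$ be its vertex set, and put $K_i:=\operatorname{co}\{e_A\mid i\notin A\}$. A point lies outside $K_i$ exactly when $i$ belongs to some $A$ whose barycentric coordinate is positive. This happens for exactly $q-1$ indices at a vertex and for at least $q$ indices elsewhere. Moreover, $e_A$ is an extreme point of $K_i$ for every $i\notin A$.

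For (3), use the system of (1) with unit weights and $q:=\lfloor1/\varepsilon\rfloor$. Since $(1-\varepsilon)q\ge q-1$, the weight estimate of Theorem 4.4 forces $|D(S,y)|\ge q$ for all $y$. Hence
$$|S|\ge\binom{n+q-1}n\ge\frac{q^n}{n!}\ge\frac{(2\varepsilon)^{-n}}{n!}.\qquad\square$$

**Remark 4.9.** By Theorem 4.8(2), if $q\ge2$ and $\dim X$ is unrestricted, no bound independent of $m$ is possible in Theorem 4.6(1). We do not claim optimality for each fixed triple $(\dim X,m,q)$, for the constant in Theorem 4.4, or for the bound in Theorem 4.7.

**Remark 4.10.** For $m=q=1$, Theorem 4.6(1) gives a single point in every dimension. It therefore contains Theorems 4.3–4.6 of [16], without their conditions (1) on the values of $F$.

There is also a minimax form. Let $v_{(q)}$ denote the $q$-th smallest coordinate of $v\in\mathbb R^m$. Subtracting a common constant from the $f_i$ in Theorem 4.2, we obtain, under its conditions (1) and (2),
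$$\inf_{x_1,\dots,x_k\in X}\ \sup_{y\in X}\Big(\big(\min_{\alpha\in[k]}f_i(x_\alpha,y)\big)_{i\in[m]}\Big)_{(q)}\ \le\ \sup_{x\in X}\Big(\big(f_i(x,x)\big)_{i\in[m]}\Big)_{(q)},\qquad k=\binom{d+q-1}{q-1}.$$
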